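# The Limits of Deterministic Piloting in Sequential Monte Carlo for Log-Concave Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic pilot guides sequential Monte Carlo by optimizing over the next $\Delta$ states instead of integrating them out. We determine, up to constant factors, how close such pilots can come to exact lookahead in one sampling step. The worst case is taken over systems in which the current and the next $\Delta$ states have a log-concave conditional density. Loss is the factor by which the second moment of the weight exceeds its value under exact lookahead, and cost is the number of pilots. For scalar states, sampling in proportion to the score of the best continuation can lose a factor $2^{\Delta-1}$. Raising the score to the power $1/(\Delta+1)$ loses at most $e(\Delta+1)$, and a version with three pilots loses at most $6(\Delta+1)$. With $K\ge3$ adaptively chosen pilots, each solving an arbitrary optimization problem, the best possible loss has order $1+\Delta K^{-2/\Delta}$. Thus exponentially many pilots improve on three by only a constant factor, and bounded loss requires at least $\Delta^{\Delta/2-o(\Delta)}$ pilots. We also obtain matching bounds for vector states and for smooth, strongly log-concave systems. The lower bound uses long-memory systems that look Gaussian to every pilot.

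*Key words and phrases:* Sequential Monte Carlo, lookahead sampling, deterministic pilot, tempering, log-concavity, lower bound.

## 1. Introduction

Sequential Monte Carlo (SMC) builds weighted samples of a hidden path one state at a time. When a system has long memory, later observations may favor values of the current state that were seldom sampled. Lookahead methods use those observations in the trial distribution. The ideal trial distribution involves an integral over all the states in the lookahead window, so in practice it must be approximated.

Chen, Wang and Liu (2000) carried out this marginalization exactly on finite state spaces. Wang, Chen and Guo (2002) and Zhang and Liu (2002) replaced it by random pilot paths. Lin, Chen and Liu (2013) unified these methods and proved that, for a fixed system, the excess weight variance with $K$ random pilots is $O(1/K)$. They also proposed *deterministic pilots*, which score a candidate state by its best continuation or by a greedy approximation to it. They gave no guarantee for these pilots, and they identified efficient lookahead on continuous state spaces as an open problem. Related methods construct trial distributions by optimization (Chorin and Tu, 2009) or by deterministic approximate inference (Lindsten, Helske and Vihola, 2018).

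The lower bounds known to us do not say how good such trial distributions can be. Golowich et al. (2026) bound the sample size of particle filters that use no lookahead. Bilodeau, Tang and Stringer (2022) and Katsevich (2023) bound the error of one method, the Laplace approximation. Closest to our problem is deterministic volume computation, where Elekes (1986) and Bárány and Füredi (1988) proved lower bounds and Dadush (2013) gave a nearly matching algorithm. That work concerns normalizing constants, whose errors are exponential in the dimension and may cancel from a marginal distribution.

Here we find the worst-case loss of deterministic lookahead for one sampling step in a log-concave system. With few pilots and scalar states, the optimal loss is *linear* in $\Delta$, and a change of exponent in the rule of Lin, Chen and Liu attains this order. Our main result, Proposition 4, gives the full trade-off among the lookahead depth, the number of pilots, the state dimension and the condition number.

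Section 2 defines the loss and the pilots. Section 3 introduces tempered piloting. Section 4 states the trade-off, and Section 5 treats resampling over many steps. All proofs are collected in the Appendix.

## 2. Lookahead with Deterministic Pilots

### 2.1 The Loss of a Trial Distribution

Let $\pi_s$ denote the distribution of the states given the observations up to time $s$. Fix a history $x_{0:t-1}$, the observations up to time $t+\Delta$, and $\Delta\ge1$. Write
$$x=x_t\in\mathbb R^p,\qquad z=(x_{t+1},\dots,x_{t+\Delta})\in\mathbb R^n,\qquad n=p\Delta,\qquad D=p+n .$$
Let $f(x,z)$ be the product of the state and observation densities at times $t,\dots,t+\Delta$. It is an unnormalized version of $\pi_{t+\Delta}(x,z\mid x_{0:t-1})$. Define
$$F(x)=\int f(x,z)\,dz,\qquad \pi(x)=\frac{F(x)}{\int F},\qquad g(x)=\max_z f(x,z).$$
Exact lookahead draws $x$ from $\pi$. We call $g$ the *profile*. On a continuous state space, the best-continuation rule of Lin, Chen and Liu (2013, Section 4.5) draws $x$ in proportion to $g$.

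If $x$ is drawn from a density $q$, its proper weight for $\pi_{t+\Delta}(x_{0:t})$ is $w^{\rm ex}\pi(x)/q(x)$. Here $w^{\rm ex}$ is the weight under exact lookahead, which does not depend on $x$. The conditional second moment of the weight is therefore inflated by the *loss*
$$R(q)=\int\frac{\pi(x)^2}{q(x)}\,dx .$$
We have $1\le R(q)\le W(q)$, where $W(q)=\operatorname{ess\,sup}\pi/q$. By the Cauchy–Schwarz inequality,
$$R(q)\ge \pi(S)^2/q(S)\quad\text{for every measurable set }S. \tag{1}$$

Replacing the weight by an unbiased estimate can only raise its second moment, so our lower bounds also apply to estimated weights. The upper bounds in Sections 3 and 4 concern the trial distribution and exclude the cost of evaluating this weight. The algorithm in Section 5 needs no integral over future states.

Let $\mathcal F_\infty$ be the class of upper semicontinuous log-concave functions $f=e^{-\varphi}$ on $\mathbb R^D$ with $0<\int f<\infty$. For $3\le\kappa<\infty$, let $\mathcal F_\kappa$ be the subclass in which $\varphi$ is finite and both $\varphi(u)-|u|^2/2$ and $\kappa|u|^2/2-\varphi(u)$ are convex. Thus $\kappa$ bounds the condition number. We assume neither mixing nor that the observations are typical. The letters $c$ and $C$ denote positive absolute constants.

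### 2.2 General Pilots

A lower bound should allow much more than one best continuation per candidate. We specify a *pilot* by a function $\psi:\mathbb R^{D+1}\to\mathbb R\cup\{\infty\}$. The pilot returns a solution $(u,s)$ of
$$\text{minimize }\psi(u,s)\quad\text{subject to }s\ge\varphi(u), \tag{2}$$
or reports that $\psi$ is infinite on the feasible set. Only functions $\psi$ for which one of these cases occurs may be used. With a solution, the pilot also returns the germ of $f$ at $u$, and hence every derivative that exists there.

The best continuation of $x=a$ is one pilot: take $\psi=s$ when $x=a$ and $\psi=\infty$ otherwise. The best path through a cell of a multilevel partition is another, as is the evaluation of $f$ at a chosen path.

A *$K$-pilot scheme* runs at most $K$ pilots, choosing each deterministically from the earlier answers, and then outputs a density $q$. Other computation is free. This covers Laplace approximations of marginals (Tierney and Kadane, 1986) on a finite grid, adaptive quadrature and sigma-point rules. Let
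$$R_K=\inf_{\text{schemes}}\ \sup_{f\in\mathcal F_\kappa}R(q),\qquad W_K=\inf_{\text{schemes}}\ \sup_{f\in\mathcal F_\kappa}W(q).$$
The suprema include the choice among solutions of (2).

## 3. Tempered Piloting

The profile records the height of the best continuation and ignores the volume of comparable ones. For log-concave systems, flattening the profile compensates for this. Put $q_\lambda=g^\lambda/\int g^\lambda$.

**Proposition 1.** *For any dimensions $p,n\ge1$, any $f\in\mathcal F_\infty$ and any $0<\lambda<1$,*
$$\pi(x)\le\lambda^{-p}(1-\lambda)^{-n}q_\lambda(x).$$
*In particular, if $n=p\Delta$ and $\lambda=1/(\Delta+1)$, then $W(q_\lambda)\le\{e(\Delta+1)\}^p$.*

This is a pointwise form of the functional Rogers–Shephard inequality of Alonso-Gutiérrez et al. (2019, Theorem 1.2). What we add is its use as a weight bound, with the exponent set by the lookahead depth. Fixed fractional powers have been used heuristically for priority scores (Liu, 2001) and in max-log decoding (Vogt and Finger, 2000).

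The rule tolerates poor optimization. If the computed scores satisfy $e^{-\eta(\Delta+1)}g\le\widehat g\le g$, then using $\widehat g^{1/(\Delta+1)}$ multiplies the bound by at most $e^\eta$. A greedy pilot is therefore adequate whenever it loses a bounded amount of log-score per step.

For scalar states the whole profile is unnecessary. The next algorithm applies a classical three-piece envelope (Devroye, 1986) to the tempered profile.

*Three-pilot algorithm* ($p=1$).

- (Locating.) Maximize $f$. Translate and rescale so that the maximum is $f(0)=1$.
- (Bracketing.) Find the smallest value $a\le0$ and the largest value $b\ge0$ of $x$ among paths with $f\ge e^{-(\Delta+1)}$.
- (Sampling.) Draw $x$ from the density $q$ proportional to $1$ on $[a,b]$, to $e^{-x/b}$ for $x>b$, and to $e^{-x/a}$ for $x<a$. Omit a tail whose endpoint is zero.

**Proposition 2.** *For $p=1$ and every $f\in\mathcal F_\infty$, this algorithm has $W(q)\le6(\Delta+1)$.*

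The following examples show that the exponent has to shrink with $\Delta$, and that no other use of the profile improves the scalar bound of Proposition 1 by more than a factor $e$.

**Proposition 3.** *Let $p=1$.*

(a) *There is a log-concave Markov system in which $R(q_\lambda)\ge2^{\lambda\Delta-1}$ for every $0<\lambda\le1$ and every possible observation. In particular, the untempered rule has loss at least $2^{\Delta-1}$.*

(b) *Any rule that computes $q$ from the profile alone has $W(q)\ge\Delta+1$ for some $f\in\mathcal F_\infty$.*

## 4. The Limit of Deterministic Lookahead

One might hope to remove the remaining factor $\Delta$ by adding curvature corrections, or by sending more pilots to measure the volume of good continuations. Our main result says how much any such method can gain.

**Proposition 4.** *Let $p,\Delta,K\ge1$ and $3\le\kappa\le\infty$. Put*
$$v=\Delta K^{-2/(p\Delta)},\qquad V=1+\min\{v,\sqrt{\kappa v}\}.$$

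(a) *$R_K\ge(cV)^p$. This remains true if the scheme is given the entire profile for free.*

(b) *$W_K\le(CV)^p$ whenever $K\ge K_p$, where $K_1=3$ and $K_p\le C^p$. The scheme attaining this bound uses only convex functions $\psi$.*

Since $R_K\le W_K$, the bounds agree up to an absolute constant per coordinate of the state. For scalar states and $K\ge3$ they give the following orders. Constants in the table may depend on the fixed numbers $A>1$ and $\kappa$.

| Number of pilots | Log-concave systems | Fixed condition number $\kappa\ge3$ |
|---|---|---|
| $3\le K\le A^{\Delta}$ | $\Delta$ | $\Delta^{1/2}$ |
| $K=\Delta^{\theta\Delta/2}$, $0<\theta<1$ | $\Delta^{1-\theta}$ | $\Delta^{(1-\theta)/2}$ |
| $K\ge\Delta^{\Delta/2}$ | $1$ | $1$ |

Keeping the loss below a fixed level $R_0$ requires $K\ge(c\Delta/R_0)^{\Delta/2}$ on $\mathcal F_\infty$. For large $\Delta$, this exceeds the cost of exact lookahead by enumeration over any fixed finite alphabet.

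The systems used in part (a) have independent Gaussian states and a single informative observation, at time $t+\Delta$. Its likelihood equals one near every path that the scheme examines. On nearly all other paths it draws $x$ toward a hidden location. This observation depends on the whole window, as the framework of Lin, Chen and Liu permits. We do not claim part (a) for first-order Markov systems with scalar states, where a scheme could exploit the factorization of $f$.

The same systems give a lower bound on sample size that no choice of weights can avoid.

**Proposition 5.** *In the setting of Proposition 4, suppose that $K$ pilots are run deterministically and that $m$ samples of $x$ are then drawn. Let their joint law depend on $f$ only through the pilots' answers and the profile. Then there are $f\in\mathcal F_\kappa$ and a set $S$ with $\pi(S)\ge1/2$ such that*
$$P(\text{some sample lies in }S)\le m/(cV)^p .$$

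If the choice of pilots uses $b$ random bits, Proposition 5 applies with $2^bK$ in place of $K$, since one can run the pilots for every seed. With enough randomness the obstruction disappears, because random walks approximately sample suitably rounded log-concave densities in polynomial time (Lovász and Vempala, 2007).

## 5. Resampling with Tempered Pilots

Now let $f$ be an upper semicontinuous log-concave function of a whole scalar path $x_{1:T}$, with $0<Z=\int f<\infty$. Let the pilots run to time $T$, and write $g_t(x_{1:t})=\max_{x_{t+1:T}}f$. Proposition 1 suggests the intermediate targets
$$\gamma_t=g_t^{\,t/T},\qquad \gamma_0=1,\qquad \gamma_T=f .$$

*Tempered resampling algorithm.* Start from $m$ empty paths. For $t=1,\dots,T$:

- (Priority scores.) Give path $j$ the score $\alpha_t^{(j)}=\int\gamma_t(x_{1:t-1}^{(j)},x_t)\,dx_t\big/\gamma_{t-1}(x_{1:t-1}^{(j)})$.
- (Resampling and sampling.) Independently $m$ times, choose a parent with probability proportional to $\alpha_t^{(j)}$. Extend it by drawing $x_t$ in proportion to $\gamma_t(x^{(j)}_{1:t-1},\cdot)$.

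Estimate $Z$ by $\widehat Z=\prod_{t=1}^T\big(m^{-1}\sum_j\alpha_t^{(j)}\big)$.

**Proposition 6.** *For every such $f$, the estimator $\widehat Z$ is unbiased and*
$$E(\widehat Z/Z)^2\le(1+2^T/m)^{T-1}.$$

Hence $T2^T$ samples give bounded relative variance, uniformly over log-concave systems and observations.

An exponential sample size is unavoidable for covering the target if trial distributions and priority scores at each time $t$ use only $g_1,\dots,g_t$. To see this, fix an integer $\Delta\ge2/c$, where $c$ is the constant in Proposition 5, and take $T=(\Delta+1)t$. Apply that proposition with $K=1$ and $\kappa=\infty$, treating $x_{1:t}$ as the current state. Its profile $g_t$ determines all earlier profiles. For some $f$, the samples reach a set of posterior probability at least $1/2$ with probability at most $m2^{-T/(\Delta+1)}$. Later resampling and extension cannot restore the missing prefixes.

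## Appendix

We use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. We also use the standard facts that $f\in\mathcal F_\infty$ decays exponentially, and that its level sets at heights strictly between $0$ and $\max f$ are convex bodies, that is, compact convex sets with nonempty interior. Volume is written $|\cdot|$.

**Proof of Proposition 1.** Take $x_0$ with $g(x_0)>0$ and any $x_1$, and let $z_1$ attain $g(x_1)$. Put $x_\lambda=(1-\lambda)x_0+\lambda x_1$. Log-concavity and $f(x_0,z)\le g(x_0)$ give
$$f\big(x_\lambda,(1-\lambda)z+\lambda z_1\big)\ge f(x_0,z)^{1-\lambda}g(x_1)^\lambda\ge f(x_0,z)\{g(x_1)/g(x_0)\}^\lambda .$$
Integrating over $z$ yields $(1-\lambda)^{-n}F(x_\lambda)\ge F(x_0)\{g(x_1)/g(x_0)\}^\lambda$. Integrating next over $x_1$ yields
$$\lambda^{-p}(1-\lambda)^{-n}\int F\ge F(x_0)/q_\lambda(x_0).$$
Where $g=0$ we also have $F=0$. The last assertion follows from $(1+1/\Delta)^\Delta\le e$. ∎

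**Proof of Proposition 2.** Let $\lambda=1/(\Delta+1)$. The function $g^\lambda$ is log-concave, has its maximum $1$ at zero, and is at least $e^{-1}$ exactly on $[a,b]$. It therefore lies below the unnormalized envelope, whose integral is $(b-a)(1+e^{-1})$. It also lies above $e^{-x/b}$ on $(0,b]$ and above $e^{-x/a}$ on $[a,0)$, so $\int g^\lambda\ge(b-a)(1-e^{-1})$. Thus $q_\lambda\le\frac{e+1}{e-1}q$. Apply Proposition 1 and note that $e(e+1)/(e-1)<6$. ∎

**Proof of Proposition 3.** (a) Let $x_t$ be Gamma$(\Delta+1,1)$ and let the next $\Delta$ increments be independent standard exponentials. The only informative observation is $y>0$, which equals $x_{t+\Delta}$ plus one more independent standard exponential. Then $f\propto x_t^\Delta$ on $0\le x_t\le\dots\le x_{t+\Delta}\le y$. On $[0,y]$ we get $g\propto x^\Delta$ and $\pi\propto x^\Delta(y-x)^\Delta$. The set $S=[0,y/2]$ has $\pi(S)=1/2$ and $q_\lambda(S)=2^{-\lambda\Delta-1}$. Now use (1).

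(b) For $0<a<1$, let $f_a$ be the indicator of the convex hull of $[0,1]\times\{0\}$ and $\{a\}\times\{|z|\le1\}$. All these functions have profile $1_{[0,1]}$, so they lead to the same $q$. Their marginals on $[0,1]$ are
$$\pi_a(x)=(\Delta+1)\min\{x/a,(1-x)/(1-a)\}^\Delta .$$
The set $\{x\in(0,1):q(x)\le1\}$ has positive measure. Choose $a$ to be one of its density points. ∎

**Proof of Propositions 4(a) and 5.** Put $r^2=pv/100$ and $\tau=\delta r$, where the absolute constant $\delta\le1$ is fixed in Step 2. Then $\tau^2\le r^2\le n/100$. We may assume $\tau^2/(16p)\ge5/2$. Otherwise $V$ is bounded by an absolute constant, and both claims are trivial for small $c$.

Run the scheme on $f_0(x,z)=e^{-|x|^2-|z|^2}\in\mathcal F_\kappa$. Let $z_1,z_2,\dots$ be the future parts of the at most $K$ returned paths, and add $z_0=0$.

*Step 1: a function hidden from the pilots.* We construct $\omega:\mathbb R^n\to[0,1]$ with these properties:

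- $\omega=0$ in a neighborhood of each $z_j$;
- $\omega=1$ at distance at least $r$ from all the $z_j$;
- $|\nabla\omega|\le C/r$, and $\nabla\omega$ is $C/r^2$-Lipschitz.

Such functions are used in lower bounds for integration (Hinrichs et al., 2014). We obtain one by the regularization of Lasry and Lions (1986). By scaling, take $r=1$, and set
$$b(z)=\max_j\,(1-|z-z_j|^2)_+,\qquad \widetilde b(z)=\min_\zeta\{b(\zeta)+2|z-\zeta|^2\}.$$
Then $0\le\widetilde b\le b\le1$ and $\widetilde b(z_j)=1$. The function $\widetilde b(z)-2|z|^2$ is a minimum of affine functions, so it is concave. Since $b(\zeta)+|\zeta|^2$ is convex, so is
$$\widetilde b(z)+2|z|^2=\min_\zeta\{b(\zeta)+|\zeta|^2+|2z-\zeta|^2\}.$$
Hence $\nabla\widetilde b$ is $4$-Lipschitz, and nonnegativity gives $|\nabla\widetilde b|^2\le8\widetilde b\le8$. Take $\omega=\chi\circ\widetilde b$, where $\chi:[0,1]\to[0,1]$ is a fixed smooth function with $\chi(0)=1$ and $\chi=0$ on $[1/2,1]$.

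*Step 2: the family of systems.* Let
$$\Lambda=\min\{\kappa-\tfrac12,\ \tau^2/(16p)\}\ge\tfrac52,\qquad\beta=\Lambda-2 .$$
Define $h$ on $[0,\infty)$ by $h(0)=0$ and $h'(\rho)=\min\{\beta\rho,(\tau-\rho/2)_+\}$. For $a\in\mathbb R^p$ with $|a|\le\tau/4$, put
$$\Theta_a(x)=h(|x-a|),\qquad f_a(x,z)=f_0(x,z)\,e^{-\Theta_a(x)\omega(z)} .$$
The last factor can be read as the likelihood of a binary observation at time $t+\Delta$.

We have $0\le\Theta_a\le\tau^2$ and $|\nabla\Theta_a|\le\tau$. The gradient of $\Theta_a$ is Lipschitz. Almost everywhere, its Hessian eigenvalues are among $h''(\rho)$ and $h'(\rho)/\rho$, so they lie in $[-1/2,\beta]$.

The Hessian of $-\log f_a$ is the sum of $2I$, the block $\omega\nabla^2\Theta_a$, and a remainder made of the blocks $\nabla\Theta_a\nabla\omega^{\mathsf T}$, its transpose, and $\Theta_a\nabla^2\omega$. The remainder has norm at most $C(\delta+\delta^2)$. Fix $\delta$ so that this is at most $1/2$. The Hessian then lies between $I$ and $(\Lambda+\frac12)I$ almost everywhere, and so $f_a\in\mathcal F_\kappa$.

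Since $f_a\le f_0$, passing from $f_0$ to $f_a$ only shrinks the feasible set in (2). Since $f_a=f_0$ near each returned path, every recorded solution remains feasible and optimal, with the same germ. A report that $\psi$ is infinite also remains correct. Finally, $\omega(0)=0$ shows that every $f_a$ has profile $e^{-|x|^2}$. The scheme can therefore receive identical information for all $a$.

*Step 3: the marginals.* Let $G\sim N(0,I_n/2)$. A ball of radius $r$ contains $G$ with probability at most $r^n/\Gamma(n/2+1)\le(2er^2/n)^{n/2}$. Because $r^2=nK^{-2/n}/100$,
$$P\{\omega(G)<1\}\le\frac{K+1}{K}\Big(\frac{2e}{100}\Big)^{n/2}\le\tfrac12e^{-n/100}\le\tfrac12e^{-\tau^2}.$$
It follows that $e^{-\Theta_a(x)}\le Ee^{-\Theta_a(x)\omega(G)}\le\frac32e^{-\Theta_a(x)}$. So $\pi_a$ is proportional to a function between $e^{-U_a}$ and $\frac32e^{-U_a}$, where $U_a(x)=|x|^2+\Theta_a(x)$ is convex.

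Put $x_a=\beta a/\Lambda$ and $\ell=2\sqrt{p/\Lambda}$, and let $S_a$ be the open ball of radius $\ell$ about $x_a$. Both $|x_a-a|$ and $\ell$ are at most $\tau/(2\Lambda)$. Also $h(\rho)=\beta\rho^2/2$ for $\rho\le\tau/\Lambda$. Hence
$$U_a(x)=U_a(x_a)+\Lambda|x-x_a|^2/2\quad\text{on }S_a .$$
By convexity, $\langle x-x_a,\nabla U_a(x)\rangle$ is nonnegative everywhere and at least $\Lambda\ell^2=4p$ outside $S_a$. Integration by parts shows that its mean is $p$ under the density proportional to $e^{-U_a}$. That density thus gives $S_a$ mass at least $3/4$, and so $\pi_a(S_a)\ge1/2$.

*Step 4: counting.* Since $\beta/\Lambda\ge1/5$, the centers $x_a$ cover the ball of radius $\tau/20$. A maximal $2\ell$-separated subset of this ball yields $M$ disjoint sets $S_a$, where
$$M\ge\Big(\frac{\tau}{40\ell}\Big)^p=\Big(\frac{\delta\sqrt{v\Lambda}}{800}\Big)^p\ge(cV)^p .$$
The last step uses $\Lambda\ge c\min\{\kappa,v\}$ and $v\ge1$.

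One of these sets has $q(S_a)\le1/M$, and (1) gives $R(q)\ge M/4$ for the corresponding $f_a$. This proves Proposition 4(a). Likewise, one of the sets receives at most $m/M$ samples in expectation, which proves Proposition 5. ∎

The upper bound needs a way to approximate a convex body with few pilots. Naszódi, Nazarov and Ryabogin (2020) showed that polytopes of the required size exist. We need to find one by queries, so we include a proof. It combines the pairing of points with normals due to Bronshtein and Ivanov (1975), an initialization as in Betke and Henk (1993), and repeated recentering as in Dadush (2013).

We rely on the following theorem of Milman (1986); see Pisier (1989, Chapter 7). Here $L^\circ=\{\xi:\langle u,\xi\rangle\le1\text{ for all }u\in L\}$.

*For every origin-symmetric convex body $L\subset\mathbb R^d$, there is an invertible linear map $A$ such that $AL$ and $(AL)^\circ$ can each be covered by $C^d$ Euclidean unit balls.*

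**Lemma.** *Let $E\subset\mathbb R^d$ be an unknown convex body and let $0<\varepsilon\le1$. Using at most $(C/\varepsilon)^{d/2}$ minimizations of extended-valued convex functions over $E$, one can deterministically find a polytope $Q$ and a point $o\in Q$ with*
$$Q\subset E\subset o+(1+\varepsilon)(Q-o).$$

**Proof.** *Refinement.* Suppose first that we know a polytope $Q_0\subset E$ with $|E|\le4^d|Q_0|$. The average of $|(Q_0-o)\cap(o-Q_0)|$ over $o\in Q_0$ is $2^{-d}|Q_0|$. Move the origin to a point attaining at least this value. Then $L=Q_0\cap(-Q_0)$ satisfies $|E|\le8^d|L|$, and the origin is interior to $E$.

Let $\eta=\varepsilon/4$ and $\rho=1-\eta$, so that $\rho^{-2}\le1+\varepsilon$. We keep a list, initially empty, of pairs $(u_i,\xi_i)\in E\times E^\circ$ with $\langle u_i,\xi_i\rangle\ge1-\eta/4$. Set
$$Q=\operatorname{conv}(Q_0\cup\{u_i\}),\qquad P=\{u:\langle u,\xi_i\rangle\le1\text{ for all }i\}.$$
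Then $Q\subset E\subset P$, and we stop when $\rho^2P\subset Q$. Otherwise choose $u^*\in P$ with $\rho^2u^*\notin Q$. One query finds the largest $\theta$ with $\theta u^*\in E$.

- If $\theta\le\rho$, put $u=\theta u^*$, so that $\langle u,\xi_i\rangle\le\rho$ for all $i$. The point $u/(1-\eta/4)$ lies outside $E$. Projecting it onto $E$ gives a separating functional $\xi\in E^\circ$ with $\langle u,\xi\rangle\ge1-\eta/4$.
- If $\theta>\rho$, choose $\xi$ with $\langle\rho^2u^*,\xi\rangle>\max_Q\langle\cdot,\xi\rangle$. Find $u\in E$ maximizing $\langle\cdot,\xi\rangle$, and scale $\xi$ so that $\langle u,\xi\rangle=1$. Since $\rho u^*\in E$, we have $\langle u_i,\xi\rangle\le\rho$ for all $i$.

Append $(u,\xi)$ to the list. In both cases, for every earlier $i$,
$$\langle u-u_i,\xi-\xi_i\rangle\ge2(1-\eta/4)-1-\rho=\eta/2 .$$

Let $A$ be Milman's map for $L$. Since $|a+b|^2\ge4\langle a,b\rangle$, the points $Au_i+A^{-\mathsf T}\xi_i$ are at least $\sqrt{2\eta}$ apart. They lie in $AE+(AL)^\circ$. By a packing argument, $E$ is covered by at most $|E+L/2|/|L/2|\le24^d$ translates of $L$. So $AE+(AL)^\circ$ is covered by $C^d$ balls of radius $2$. Each ball holds at most $(1+4/\sqrt{2\eta})^d$ of the points. The procedure therefore stops within $(C/\varepsilon)^{d/2}$ queries.

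*Initialization.* Find any $a_0\in E$. For $i=1,\dots,d$, take a unit vector $e_i$ orthogonal to $a_j-a_0$ for all $j<i$. With two queries, find $a_i\in E$ maximizing $|\langle a_i-a_0,e_i\rangle|$.

Write any $u\in E$ as $a_0+\sum_jc_j(a_j-a_0)$. Taking the inner product with $e_i$ gives $|c_i|\le1+\sum_{j>i}|c_j|$, and hence $\sum_j|c_j|<2^d$. Let $S$ be the simplex with vertices $a_0,\dots,a_d$, and place the origin at its centroid. All barycentric coordinates of $u$ are at least $-2^d$, so $E\subset2^{2d+1}S$.

The bodies $E_j=E\cap2^jS$ satisfy $E_0=S$, $E_{2d+1}=E$ and $E_j\subset E_{j+1}\subset2E_j$. Refining $E_j$ with $\varepsilon=1$ gives a polytope $Q$ with $|E_{j+1}|\le4^d|Q|$, which can start the refinement of $E_{j+1}$. Run through these bodies in order, using the required $\varepsilon$ at the last one. ∎

**Proof of Proposition 4(b).** Use one pilot to maximize $f$, and normalize so that $f(0)=1=\max f$. Write $F_*=\sup F$. Log-concavity gives
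$$f(u)\le f(u)^{1/2}\le f(u/2). \tag{3}$$

*Step 1: a coarse trial distribution.* Let $P=\{x:g(x)\ge e^{-D}\}$. Minimizing a convex function over $P$ is a pilot. The Lemma, with $C^p$ pilots, finds a polytope $P^+\supset P$ with $|P^+|\le2^p|P|$. When $p=1$, two pilots find $P$ itself. Let $K_p$ be the resulting bound on the number of pilots used so far.

Put $\|x\|=\inf\{\theta>0:x\in\theta P^+\}\in[0,\infty]$ and $\lambda=p/D$. If $1<\theta<\|x\|$, then $g(x)\le g(x/\theta)^\theta\le e^{-\theta D}$. Hence $g(x)^\lambda\le e^{p-p\|x\|}$ for all $x$. Moreover,
$$\int g^\lambda\ge e^{-p}|P|,\qquad \int e^{-p\|x\|}\,dx=p!\,p^{-p}|P^+|\le2^p|P| .$$
By Proposition 1, the density $q^{(0)}\propto e^{-p\|x\|}$ satisfies
$$\pi\le(2e^2)^pB\,q^{(0)},\qquad B=\lambda^{-p}(1-\lambda)^{-n}\le\min\big[\{e(\Delta+1)\}^p,\ 2^D\big]. \tag{4}$$

*Step 2: tempering an approximate marginal.* Fix $0<\varepsilon\le1$. Apply the Lemma in dimension $D+1$ to
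$$E=\{(x,z,s):\varphi(x,z)\le s\le4D\}.$$
This gives $Q\subset E\subset Q^+=o+(1+\varepsilon)(Q-o)$. For a set $H$, write $F_H(x)=\iint1_H(x,z,s)e^{-s}\,dz\,ds$.

The dilation from $Q$ to $Q^+$ changes $s$ by at most $4\varepsilon D$. If it sends $x$ to $x'$, then
$$F_{Q^+}(x')\le(1+\varepsilon)^{n+1}e^{4\varepsilon D}F_Q(x)\le e^{5\varepsilon D}F_Q(x)\le e^{5\varepsilon D}F(x). \tag{5}$$
Tempering removes this exponential error. Let $\mu=1/(1+\varepsilon\Delta)$, so that $\mu\varepsilon D\le p$. Integrate the inequality $F((1-\mu)x_0+\mu x)\ge F(x_0)^{1-\mu}F(x)^\mu$ over $x$, and take the supremum over $x_0$. This gives $F_*^{1-\mu}\int F^\mu\le\mu^{-p}\int F$. Together with (5),
$$F_*^{1-\mu}\int F_{Q^+}^\mu\le(2e^5/\mu)^p\int F .$$
Since $F_E\le F_*^{1-\mu}F_{Q^+}^\mu$, the known density $q^{(1)}\propto F_{Q^+}^\mu$ satisfies
$$F_E\Big/\int F\le\{2e^5(1+\varepsilon\Delta)\}^p\,q^{(1)}. \tag{6}$$

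For the remainder, (3) gives
$$F(x)-F_E(x)=\int e^{-\max\{\varphi(x,z),\,4D\}}\,dz\le e^{-2D}\int f(x,z)^{1/2}\,dz\le e^{-2D}2^nF(x/2). \tag{7}$$
Let $q^{(2)}(x)=2^{-p}q^{(0)}(x/2)$. By (4), (7) and $4<e^2$, we have $(F-F_E)/\int F\le(2e^2)^pq^{(2)}$. Combining this with (6), the mixture $q=(q^{(1)}+q^{(2)})/2$ has
$$W(q)\le\{C(1+\varepsilon\Delta)\}^p. \tag{8}$$
For $\varepsilon=1$, the density $q^{(0)}$ already satisfies (8) using only $K_p$ pilots.

*Step 3: finite $\kappa$.* The function $F(x)e^{|x|^2/2}$ is log-concave by Prékopa's theorem. The function $F(x)e^{\kappa|x|^2/2}$ is log-convex, being an integral of log-convex functions. If $x_*$ is the mode of $F$, it follows that
$$F_*e^{-\kappa|x-x_*|^2/2}\le F(x)\le F_*e^{-|x-x_*|^2/2}. \tag{9}$$
So $\pi$ is at most $\kappa^{p/2}$ times the density of $N(x_*,I)$.

Let $\widehat x$ maximize $F_Q$. By (7), $\sup F_E\ge F_*/2$. By (5), then, $F(\widehat x)\ge e^{-5\varepsilon D}F_*/2$. Now (9) gives
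$$|\widehat x-x_*|^2\le10\varepsilon D+2\log2\le12p(1+\varepsilon\Delta). \tag{10}$$
For $\varepsilon=1$ we can take $\widehat x=0$ without computing $Q$. Indeed, (3) gives $F(x_*/2)\ge2^{-n}F_*$, so (9) gives $|x_*|^2\le8n\log2$, and (10) holds.

Take $q=N(\widehat x,\sigma^2I)$ with $\sigma^2=2(1+\varepsilon\Delta)$. By (10), $|x-\widehat x|^2/(2\sigma^2)\le|x-x_*|^2/2+6p$. Therefore
$$W(q)\le(\kappa\sigma^2)^{p/2}e^{6p}\le\big\{C\sqrt{\kappa(1+\varepsilon\Delta)}\big\}^p. \tag{11}$$

*Step 4: the budget.* Let $C_1$ be a large absolute constant. If $C_1K^{-2/n}>1$, use the versions of (8) and (11) with $\varepsilon=1$ that need only $K_p$ pilots.

Otherwise take $\varepsilon=\max\{1/\Delta,\ C_1K^{-2/n}\}$. Then
$$1\le\varepsilon^{-n/2}\le KC_1^{-n/2},\qquad \varepsilon^{-(p+1)/2}\le\Delta^p\le2^n .$$
The number of pilots is at most
$$K_p+(C/\varepsilon)^{(n+p+1)/2}\le C^nKC_1^{-n/2},$$
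where $C$ does not depend on $C_1$. This is at most $K$ once $C_1$ is large enough.

In both cases $1+\varepsilon\Delta\le C(1+v)$. Using (8) when $v\le\kappa$ and (11) when $v>\kappa$ gives $W(q)\le(CV)^p$. ∎

**Proof of Proposition 6.** Let $Z_t=\int\gamma_t$ and $\nu_t=\gamma_t/Z_t$, with $Z_0=1$. For $s<t$, let $L_{s,t}$ be the marginal density of $x_{1:s}$ under $\nu_t$, divided by $\nu_s$. The profile of $\gamma_t$ on its first $s$ coordinates is $g_s^{t/T}$, and its power $s/t$ is exactly $\gamma_s$. For $s\ge1$, Proposition 1 with $(p,n,\lambda)=(s,t-s,s/t)$ gives
$$L_{s,t}\le\frac{t^t}{s^s(t-s)^{t-s}}\le2^T .$$

The rest is a standard second-moment argument; compare Cérou, Del Moral and Guyader (2011). Samples almost surely lie in the interior of the relevant support, so all priority scores are positive. Let $\widehat Z_s$ be the product of the first $s$ factors of $\widehat Z$, and put
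$$M_{s,t}=\frac{\widehat Z_s}{Z_s}\cdot\frac1m\sum_jL_{s,t}\big(x^{(j)}_{1:s}\big),\qquad0\le s<t\le T .$$
Then $M_{0,t}=1$ and $M_{s-1,s}=\widehat Z_s/Z_s$. Given the history $\mathcal H$ of the algorithm through time $s-1$, the samples at time $s$ are independent and identically distributed. Substituting their law gives
$$E(M_{s,t}\mid\mathcal H)=M_{s-1,t},\qquad \operatorname{var}(M_{s,t}\mid\mathcal H)\le\frac{2^T}{m}M_{s-1,s}M_{s-1,t}.$$
By the Cauchy–Schwarz inequality,
$$\max_{t>s}EM_{s,t}^2\le(1+2^T/m)\max_{t\ge s}EM_{s-1,t}^2 .$$
Both claims follow by induction, since $M_{T-1,T}=\widehat Z/Z$. ∎
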